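# A Subcubic Strongly Polynomial Method for the Transportation Problem

Claude

*Autonomous unpublished manuscript*

Two arcs of a transportation problem "cross" if exchanging their columns lowers their total cost. This paper uses crossings to give a randomized method that exactly solves any transportation problem with $n$ rows and columns in all, and with arbitrary real costs, supplies and demands, in an expected number $O(n^{2.9})$ of arithmetic operations and comparisons.

---

HOW MUCH work does it take to solve a transportation problem when nothing is assumed about its numbers? Edmonds and Karp [1972] asked for a polynomial bound in the size of the network alone, and Tardos [1985] found one. Orlin [1993] lowered it to $O(n^3\log n)$. There are refinements for problems with far fewer rows than columns (Kleinschmidt and Schannath [1995]), but we know of no published bound with an exponent below 3 for square problems. The same exponent appears in the classical methods for the assignment problem, among them the signature method of Balinski [1985].

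If all the data are integers of polynomial size, $n^{2+o(1)}$ operations suffice (Chen et al. [2022], van den Brand et al. [2023]). Real data, however, can be spread over $n$ different orders of magnitude, and one such computation for each order is cubic again. This can happen in the costs and, independently, in the supplies and demands. Cubic bounds for real data have recently been beaten for shortest paths (Fineman [2024], Alman and Vassilevska Williams [2026]) and for flows without costs in networks with few capacitated arcs (Dadush et al. [2026]). Each of these problems has only one of the two kinds of data.

We show that the exponent 3 can be beaten with both kinds present. The method uses random choices, always returns an exact optimum, and takes $O(n^{2.9})$ expected operations.

The starting point is an observation in Balinski's paper. To show that his pivot bound is sharp, he exhibits a cost matrix whose dual feasible trees can have no "crossings." Once ties are broken, every matrix has crossings, and every large set of arcs contains a great many. So only a few arcs are crossed by few others. We solve the problem as though those were the only arcs, which is cheap, and from time to time check the work by means of signatures. When a check fails, we can find an omitted arc that is tight in every optimal dual solution. That arc rules out the many arcs that cross it, so the check cannot fail often.

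This reduces arbitrary supplies and demands to a few problems with small integer ones (Theorem 1), and is the main step. Those problems still have real costs. Theorem 2 supplies a subroutine for them, and Theorem 3 combines the two.

Several ingredients are borrowed. Fixing arcs that carry large flow is the device of Orlin [1993], in the line of Tardos [1985]. Solving on a subset of the constraints and then checking recalls Clarkson [1995]. The accounting of crossings is an on-line form of the "container" argument of Kleitman and Winston [1982], and rests on the count of four-cycles of Kővári, Sós and Turán [1954]. The subroutine uses approximate optimality as in Goldberg and Tarjan [1990], random landmarks as in Thorup and Zwick [2005], and a sampling argument of Karger, Klein and Tarjan [1995].

## 1. THE GROUNDWORK

A *network* has $n\ge4$ nodes, uncapacitated arcs with costs, and *demands* $\beta_v$ that sum to zero. A *flow* $x\ge0$ *meets* $\beta$ if inflow minus outflow is $\beta_v$ at each node $v$. The transportation problem is the network $G$ with an arc $(i,j)$ of cost $c_{ij}$ from each row to each column. Rows have $\beta_i\le0$ and columns have $\beta_j\ge0$. There are at most $n^2/4$ arcs.

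*Potentials* $\pi$ give the arc $(v,w)$ the *slack*
$$c^\pi_{vw}=c_{vw}+\pi_v-\pi_w .$$
They are *feasible* if no slack is negative, and *tight* on the arcs of slack zero. Feasible potentials that maximize $\sum\beta_v\pi_v$ are *optimal*. By duality, a flow is optimal for the demands it meets if and only if some feasible potentials are tight on its support. Optimal potentials are tight on the support of every optimal flow.

We count additions, subtractions and comparisons, and multiplications and divisions by integers of $O(\log n)$ bits. Rounding a ratio to an integer of polynomial size is done by binary search. Rational data therefore keep polynomial length. Three results are quoted.

**(A)** A minimum cost flow problem with $m$ uncapacitated arcs and real data can be solved in $O(n\log n\,(m+n\log n))$ operations (Orlin [1993]).

**(B)** Suppose costs and demands are integers of size $n^{O(1)}$. In $(m+n)^{1+o(1)}$ operations one can detect infeasibility or a negative cycle, or else find an optimal flow and optimal potentials (van den Brand et al. [2023]).

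**(C)** The minimum spanning forest of a graph with $m$ edges can be maintained under any sequence of edge deletions in $O((m+n)\log^2 n)$ operations in all (Holm, de Lichtenberg and Thorup [2001]).

The first lemma is standard.

**LEMMA 1.** *Let $x$ be an optimal flow for $\beta'$, and suppose some flow meets $\beta$. Then some optimal flow for $\beta$ differs from $x$ by at most $\sum_v|\beta_v-\beta'_v|$ on each arc.*

*Proof.* Take an optimal flow $y$ for $\beta$, and decompose $y-x$ into paths and cycles that agree with it in sign. Each cycle could be added to $x$, so it has nonnegative cost and can be removed from $y$. The paths carry at most the stated amount. ∎

Call a set $F$ of arcs of $G$ *compatible* if some feasible potentials are tight on it. Extending Balinski's term, call the vector of its row and column degrees its *signature*.

**LEMMA 2.** *Let $\pi$ be optimal for the transportation problem whose supplies and demands are the signature of $F$. Then $F$ is compatible if and only if $\pi$ is tight on $F$.*

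*Proof.* If $F$ is compatible, the flow of one unit on each of its arcs is optimal for that problem, so $\pi$ is tight on $F$. The converse is immediate. ∎

Call a transportation problem *integral* if its supplies and demands are integers at most $n^{14}$. Its costs may be arbitrary. By Lemma 2, one integral problem tests a set for compatibility, and gives potentials tight on it if it passes.

Arcs $(i,j)$ and $(i',j')$, with $i\ne i'$ and $j\ne j'$, *cross* if
$$c_{ij}+c_{i'j'}>c_{ij'}+c_{i'j}.$$
This inequality is unchanged when costs are replaced by slacks. Hence *a compatible set contains no crossing pair.*

To exclude equality, replace $c_{ij}$ by $c_{ij}+\alpha ij$ with $\alpha>0$ infinitesimal. This changes the difference of the two sides by $\alpha(i-i')(j-j')\neq0$. Costs are then stored as pairs and compared lexicographically. Any finite computation agrees with the one for all sufficiently small real $\alpha$, so bounds proved for real costs apply. A flow optimal for the perturbed costs is optimal for the original ones. From now on, exactly one of the two pairs of opposite arcs in each four-cycle is a crossing pair.

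**LEMMA 3.** *If a set of $s$ arcs contains at most $Ds$ crossing pairs, then*
$$s\le\max\{2n^{3/2},\ (32Dn^4)^{1/3}\}.$$

*Proof.* Suppose $s>2n^{3/2}$. By convexity, the number $w$ of pairs of arcs with a common column is at least $s^2/(2n)-s/2\ge s^2/(4n)>n^2$. These pairs are distributed among at most $n^2/2$ pairs of rows. By convexity again, the number of four-cycles is at least
$$w^2/n^2-w/2\ \ge\ w^2/(2n^2)\ \ge\ s^4/(32n^4).$$
Distinct four-cycles give distinct crossing pairs. ∎

### Example

Take $c_{ij}=(i-j)^2$ for $1\le i,j\le m$. Two arcs cross exactly when $(i-i')(j-j')<0$, so $(i,j)$ is crossed by $(i-1)(m-j)+(m-i)(j-1)$ arcs. Learning that an arc near the center of the matrix is tight eliminates about half the matrix. The arcs near the corners $(1,1)$ and $(m,m)$ eliminate little, but there are few of them.

## 2. THE METHOD OF CROSSINGS

Let $A=A(n)\ge n^2$ bound the expected work of finding an optimal flow and optimal potentials for an integral problem.

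Call $F$ *safe* if all optimal potentials of the given problem are tight on it. The method enlarges a safe set. To start, adjoin a row 0 and a column 0, with supply and demand 1. Give $(0,0)$ cost zero, and give the other new arcs a cost larger than every $|c_{ij}|$. Then break ties as above, and count the new nodes in $n$. Since $(i,0)$ crosses $(0,j)$, every optimal flow uses $(0,0)$ and no other new arc. So $F=\{(0,0)\}$ is safe.

The connected components of $F$, isolated nodes included, are its *parts*. The part containing $(0,0)$ is the *root*. Two sets of potentials that are tight on $F$ differ by a constant on each part. An arc inside a part therefore has the same nonnegative slack under all of them.

For a set of arcs $H$, let $H/F$ be the network whose nodes are the parts and whose arcs are those of $H$ that join different parts. Its costs are the slacks under some feasible potentials tight on $F$, found by Lemma 2. Part $K$ has demand $\beta(K)=\sum_{v\in K}\beta_v$. Potentials for $H/F$ are the same thing as potentials tight on $F$. If $F$ is safe, $G/F$ and $G$ have the same optimal potentials.

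Say that a flow in $G/F$ *misses by at most $\rho$* if it meets demands $\beta'$ with $\sum_K|\beta(K)-\beta'(K)|\le\rho$.

**LEMMA 4.** *Let $F$ be safe. Let $x$ be a flow in $G/F$ that misses by at most $\rho$, and whose support together with $F$ is compatible. Then $F\cup\{e:x_e>\rho\}$ is safe.*

*Proof.* The flow $x$ is optimal for the demands it meets. By Lemma 1, some optimal flow for $\beta$ in $G/F$ is positive wherever $x_e>\rho$. ∎

Choose an integer $k$ with $1\le k\le n$, and put
$$q=\lceil n/k\rceil,\qquad D_1=n^2/k,\qquad D_2=n^2/k^{4/3}.$$
Besides $F$, the method keeps a shrinking set $L$ of *live* arcs, initially all arcs. It also keeps a growing set $U$ of *admitted* arcs, initially empty.

To *screen* arcs against a set $W$ at level $D$, draw $O(\lceil|W|/D\rceil\log n)$ independent random arcs of $W$. Use them to estimate how many arcs of $W$ cross each arc being screened, and accept the arc if the estimate is at most $3D/2$. By Chernoff's bound, with probability at least $1-n^{-3}$, every arc crossed at most $D$ times is accepted and every arc crossed at least $2D$ times is rejected.

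A *round* has five steps.

**Step 1 (choose the arcs).** Screen $L$ against itself at level $D_1$, and add the accepted arcs to $U$. Then screen $U\cap L$ against itself at level $D_2$. Let $H$ consist of the arcs accepted the second time, together with all arcs of row 0 and column 0.

**Step 2 (solve on $H$).** Among the parts other than the root, select the $q$ with the largest $|\beta(K)|$, or all of them if there are fewer. Let $\omega$ be the largest $|\beta(K)|$ among the remaining nonroot parts, or 0 if none remains. Move the demands of those remaining parts to the root. Find an optimal flow $x$ in $H/F$ for the resulting demands. It misses by at most $2n\omega$.

Such a flow exists: a part with negative demand contains a row, and so has an arc to the root, while a part with positive demand has an arc from the root. To find it, compute shortest paths from the root and the selected parts, solve the problem on these at most $q+1$ nodes by (A), and send the flow along the paths.

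**Step 3 (check).** Let $X(\tau)=\{e:x_e>\tau\}$. By binary search and Lemma 2, find the least $\tau\ge0$ such that $F\cup X(\tau)$ is compatible. It is 0 or a value of $x$. Put $\mu=\max\{\tau,\omega\}$, and add $X(n^2\mu)$ to $F$.

This is safe by Lemma 4, since the restriction of $x$ to $X(\tau)$ misses by at most $n^2\tau/2+2n\omega\le n^2\mu$.

**Step 4 (solve a rounded problem on all arcs).** With the new parts, put $\theta=n^{-10}\max_K|\beta(K)|$. Round the demand of each nonroot part toward zero to a multiple of $\theta$, and give the balance to the root. Find an optimal flow for these demands in $G/F$. It misses by at most $2n\theta$. Let $z$ be its restriction to the arcs that carry more than $2n\theta$, and add the support of $z$ to $F$. This is safe by Lemma 4.

One integral problem suffices for this step. Measure in units of $\theta$, so that the rounded demands have absolute sum at most $2n^{11}$. Place each of them on one node of its part, and add the demands met by a flow of $n^{12}$ on each arc of $F$. All signs are then right, and the problem is integral. By Lemma 1 it has an optimal flow that is positive on $F$, so its optimal potentials are tight on $F$. Any optimal flow for it therefore restricts to an optimal flow in $G/F$.

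**Step 5 (learn).** If $z$ uses an arc outside $H$, choose one such arc and call it the *surprise* of the round. Delete from $L$ every arc that crosses it.

The rounds stop as soon as every part has demand zero, even in the middle of a round. The dual objective is then constant on the potentials tight on $F$, so Lemma 2 gives optimal potentials. Their tight arcs contain no crossing pair, and so number at most $2n^{3/2}$ by Lemma 3. Applying (A) to these arcs gives an optimal flow.

The answer is correct whatever the screenings do. It remains to see that it comes quickly.

**LEMMA 5.** *Every round but the last either has a surprise or reduces the number of parts by at least $q/2$.*

*Proof.* Let $F$ be the safe set at the start of the round, and $F'$ the one after Step 3. An arc between two parts of $F'$ has $x_e\le n^2\mu$. So each part of $F'$ has
$$|\beta(K)|\le n^4\mu/4+2n\omega\le n^4\mu .$$
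Hence $0<\theta\le\mu/n^6$, and $z$ misses by at most
$$2n\theta+(n^2/2)\,2n\theta\ \le\ 2\mu/n^3. \tag{1}$$

*Case (i): $\tau\le4n\omega$.* Then $0<\mu\le4n\omega$. After Step 4 the support of $z$ lies inside the parts. By (1), every part then has $|\beta(K)|\le2\mu/n^3<\omega$. Each of the $q$ parts selected in Step 2 had $|\beta(K)|\ge\omega$, so each has been merged with some other part. The number of parts has fallen by at least $q/2$.

*Case (ii): $\tau>4n\omega$.* Then $\mu=\tau>0$. Suppose there is no surprise, so that $z$ is a flow in $H/F'$.

Let $\pi$ be potentials that certify the optimality of $x$ in $H/F$. They are tight on $F$ and on the support of $x$, and hence on $F'$. So the restriction of $x$ to $H/F'$ is optimal there for the demands it meets. These demands differ from those of $z$ by at most $2n\omega+2\tau/n^3<\tau$ in all. By Lemma 1, the demands of $z$ have an optimal flow $y$ in $H/F'$ that is positive on every arc of $H/F'$ with $x_e\ge\tau$.

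The flow $z$ is optimal in $G/F'$ for its own demands, because its support lies in that of an optimal flow. Since $z$ is available in $H/F'$, the flow $y$ costs no more than $z$. So $y$ is optimal in $G/F'$ too. Some potentials feasible for $G$ are therefore tight on $F'$ and on the support of $y$.

These potentials are also tight on each arc of the support of $x$ that lies inside a part of $F'$, since they give it the same slack as $\pi$ does. Thus $F\cup\{e:x_e\ge\tau\}$ is compatible. This contradicts the minimality of $\tau$. ∎

**LEMMA 6.** *As long as no screening errs, $|U|\le4n^2k^{-1/3}$ and $|H|\le4n^2k^{-4/9}+n$, and there are at most $7k+1$ rounds.*

*Proof.* Charge each crossing pair in $U$ to the member admitted first, breaking ties arbitrarily. The other member was live at that moment, because it was still live at its own admission. So no arc is charged more than $2D_1$ times, and Lemma 3 bounds $|U|$. This bound covers all arcs ever admitted.

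Each arc accepted by the second screening crosses fewer than $2D_2$ of the others so accepted. Lemma 3 therefore bounds $|H|$.

A deleted arc crosses an arc of $F$, and $F$ remains compatible. So a deleted arc never enters $F$, and every surprise is live.

A surprise outside $U$ was rejected by the first screening of its round, and deletes more than $D_1$ live arcs. This happens at most $n^2/D_1=k$ times. A surprise in $U$ was rejected by the second screening, and deletes more than $D_2$ live arcs of $U$. This happens at most $4n^2k^{-1/3}/D_2=4k$ times. By Lemma 5, at most $2n/q+1\le2k+1$ rounds have no surprise. ∎

**THEOREM 1.** *For each integer $k$ with $1\le k\le n$, a transportation problem with arbitrary real data can be solved in an expected number of operations*
$$O\big((kA+k^2n^2+n^3k^{-4/9})\log n\big).$$

*Proof.* Start afresh if a bound of Lemma 6 is exceeded. This has probability $O(n^{-2})$, so the expected number of starts is bounded.

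In one round, Step 1 takes $O(kn^2\log n)$ operations, and Step 2 takes $O(n^2+(q|H|+q^2n)\log n)$. The rest consists of $O(\log n)$ integral problems and $O(n^2\log n)$ further operations. Multiply by $7k+1$, and use $q=O(n/k)$ and Lemma 6. The final use of (A) takes $O(n^{5/2}\log n)$ operations, which is within the bound. ∎

## 3. SUPPLYING THE SUBROUTINE

Theorem 1 gives a subcubic bound as soon as $A$ is subcubic. In this section, then, the problem is integral.

We may assume that *no proper nonempty set of nodes has total demand zero.* To arrange this with $m$ rows and $m'$ columns, put $g_i=-m'(m+1)-1$ on each row and $g_j=m(m+1)$ on each column, and add $m$ to $g$ on the last column. Working modulo $m+1$, a set with $g(S)=0$ contains all or none of the rows and the last column. It follows that $S$ is empty or everything.

Now replace $\beta$ by $Q\beta+g$, where $Q=1+\sum|g_v|$. The new demands have the required property. An optimal basic tree for them is also optimal for $\beta$, since $g$ contributes less than $Q$ in absolute value to each of its arcs. It suffices to find optimal potentials, for (B) then gives a flow meeting $\beta$ on their tight arcs.

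Let $N$ be any network on the same nodes in which the demands can be met. The *error* $\operatorname{err}_N(\pi)$ is the least $\varepsilon\ge0$ with two properties:

- every arc of $N$ has slack at least $-\varepsilon$;
- the demands can be met using only arcs of slack at most $\varepsilon$.

It is found by binary search among the slacks, with $O(\log n)$ uses of (B). Potentials are optimal exactly when their error is zero. Write $\|d\|=\max_v d_v-\min_v d_v$.

**LEMMA 7.** *For any $\pi$ and $\pi'$,*
$$|\operatorname{err}_N(\pi)-\operatorname{err}_N(\pi')|\ \le\ \|\pi-\pi'\|\ \le\ n\,\big(\operatorname{err}_N(\pi)+\operatorname{err}_N(\pi')\big).$$

*Proof.* The two slacks of an arc differ by at most $\|\pi-\pi'\|$, which gives the first inequality.

Let the errors be $\varepsilon$ and $\varepsilon'$, witnessed by flows $x$ and $x'$. Suppose two consecutive values of $\pi-\pi'$, in sorted order, differ by more than $\varepsilon+\varepsilon'$. Let $S$ be the set of nodes above this gap. Then $x$ uses no arc leaving $S$, and $x'$ uses no arc entering $S$. So $0\le\beta(S)\le0$, which is excluded. ∎

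In particular, the optimal potentials $\pi^*$ of $G$ are unique up to a constant. Call $s_e=c_e^{\pi^*}\ge0$ the *true slack* of an arc $e$ of $G$, and let $E(\sigma)=\{e:s_e\le\sigma\}$. The set $E(0)$ supports an optimal flow, so it connects all the nodes.

Put $\Lambda=45n^3$.

**LEMMA 8.** *Suppose $\varepsilon=\operatorname{err}_N(\pi)>0$. One use of (B) either gives potentials of error at most $\varepsilon/\Lambda$, or shows that all potentials have error greater than $\varepsilon/(2\Lambda)$.*

*Proof.* Put $\theta=\varepsilon/(2\Lambda)$, and use the integer costs
$$\hat c_e=\min\{\lceil c_e^\pi/\theta\rceil+1,\ 4n\Lambda\}\ \ge\ -2\Lambda .$$
A simple negative cycle for $\hat c$ cannot contain an arc of cost $4n\Lambda$. Its mean cost in $N$ is therefore less than $-\theta$, and so all potentials have error greater than $\theta$.

If there is no such cycle, let $p$ be optimal potentials for $\hat c$. The zero potentials have error at most $3\Lambda$ for $\hat c$, so $\|p\|\le3n\Lambda$ by Lemma 7. Hence no arc of cost $4n\Lambda$ is tight for $p$. Under $\pi+\theta p$, every arc of $N$ has slack at least $-2\theta$, and the arcs tight for $p$ have slack at most 0. The error is at most $2\theta$. ∎

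To *refine in $N$* is to apply Lemma 8, leaving $\pi$ unchanged if its error is zero or the second outcome occurs. That outcome never occurs in $G$.

Repeated refinement has two faults: it costs $n^2$ each time, and it may spend arbitrarily long at orders of magnitude where nothing happens. A sparse substitute for $G$ cures the first, and a random spanning tree cures the second.

### The substitute

Put $t=\lceil n^{1/3}\rceil$. Given $\pi$ with $\varepsilon=\operatorname{err}_G(\pi)$, let $B=\{e:c_e^\pi\le(n+1)\varepsilon\}$. By Lemma 7,
$$E(\varepsilon)\subseteq B\subseteq E(3n\varepsilon). \tag{2}$$

Order the nodes at random, and call the first $t$ *landmarks*. If the earliest neighbor of $v$ in $B$ is a landmark, the arc joining them is the *link* of $v$. For a landmark column $b$ and a landmark row $a$, the *block* $(b,a)$ consists of the arcs $(i,j)\in B$ with $i$ linked to $b$ and $j$ linked to $a$. Give such an arc the *key*
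$$c_{ij}-c_{ib}-c_{aj}.$$

The *substitute* $N$ contains all links, and all arcs of $B$ at nodes that have no link. It also receives the following from each block.

- Scan the block in order of increasing key. Pick each arc that shares no node with those already picked, until $t$ arcs are picked or the block is exhausted.
- Put in $N$ every arc of the block that shares a node with a picked arc, including the picked arcs.
- If $t$ arcs were picked, add an artificial arc from $b$ to $a$, whose cost is the key of the last one.

An arc $(i,j)\in B$ that is left out has key at least that cost. So $N$ contains the walk $i\to b\to a\to j$, of cost at most $c_{ij}$. In particular, the demands can be met in $N$.

For the analysis, let $f_v(\sigma)$ be the fraction of the arcs of $B$ at $v$ whose true slack is at least $\sigma$. Let $\delta$ be the largest true slack of an arc of $B$ such that
$$\textstyle\sum_v f_v(\delta)\ge t/2. \tag{3}$$
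It exists because the value 0 qualifies. It does not depend on the random order, and $\delta\le3n\varepsilon$.

**LEMMA 9.** *The expected number of arcs of $N$ is $O(n^{5/3})$. With probability at least $1/2$, $\operatorname{err}_N(\pi^*)\le2\delta$.*

*Proof.* A node of degree $d$ in $B$ has no link with probability at most $e^{-dt/n}$, and $de^{-dt/n}\le n/t$. So the nodes without links contribute at most $n^2/t$ arcs in expectation. A block contributes at most $t$ times its number of nodes, and each node lies in at most $t$ blocks. The blocks thus contribute at most $nt^2$ arcs. There are also at most $n$ links and $t^2$ artificial arcs.

Call a node *bad* if it has a link of true slack greater than $\delta$. The earliest neighbor of a node is uniformly distributed among its neighbors. By the maximality of $\delta$, the expected number of bad nodes is less than $t/2$. So with probability at least $1/2$ there are fewer than $t$ of them. Assume this is so.

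Among the $t$ disjoint arcs picked for an artificial arc, some $(i,j)$ has no bad end. Under $\pi^*$, the artificial arc therefore has slack at least
$$s_{ij}-s_{ib}-s_{aj}\ge-2\delta.$$
All other arcs of $N$ have nonnegative slack.

Take an optimal flow of $G$, and reroute each omitted arc along its three-arc walk. The slacks on such a walk sum to at most 0, so none exceeds $2\delta$. ∎

### The tree

Once and for all, give the arcs of $G$ distinct random ranks. Spanning forests will be minimum with respect to these ranks. List the arcs $e_1,e_2,\dots$ by nondecreasing true slack, breaking ties in a fixed way. Call $e_r$ *critical* if it belongs to the minimum spanning forest of $\{e_1,\dots,e_r\}$. As $r$ increases, that forest changes only at critical arcs.

**LEMMA 10.** *The expected number of critical arcs is $O(n\log n)$.*

*Proof.* Regard the ranks as independent and uniform in $[0,1]$. Let $h_r(p)$ be the probability that the earlier arcs of rank less than $p$ do not connect the ends of $e_r$. Then $e_r$ is critical with probability $\int_0^1h_r(p)\,dp$.

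The sum $p\sum_r h_r(p)$ is the expected size of a spanning forest of the arcs of rank less than $p$. Hence $\sum_r h_r(p)\le\min\{n^2,n/p\}$. Integrating gives the result. ∎

### A pass

Begin with $\pi=0$. While $\varepsilon=\operatorname{err}_G(\pi)>0$, make the following *pass*.

1. Build a substitute $N$ with fresh landmarks. Let $\bar\pi=\pi$, and let $Y$ be the set of all arcs of $G$.
2. For $r=1,\dots,t+1$:
   - (a) Refine $\bar\pi$ in $N$, and put $\eta_r=\operatorname{err}_N(\bar\pi)$.
   - (b) While the minimum spanning forest $T$ of $Y$ has an arc with $c^{\bar\pi}_e>3n\eta_r$, delete that arc from $Y$.
   - (c) If $T$ is a spanning tree, compute potentials tight on it. Let them replace $\bar\pi$ if their error in $N$ is smaller.
3. Refine $\bar\pi$ twice in $G$. Let it replace $\pi$ if its error in $G$ is smaller.

By (C), the deletions of a pass cost $O(n^2\log^2n)$ operations in all. By (B) and Lemma 9, a pass takes $n^{2+o(1)}+t\,n^{5/3+o(1)}=n^{2+o(1)}$ expected operations, whatever has gone before.

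We measure progress by
$$\Phi(\varepsilon)=\#\{\text{critical arcs in }E(3n\varepsilon)\}+\sum_v\ln\big(\text{degree of }v\text{ in }E(3n\varepsilon)\big).$$
This quantity is nonnegative, and never increases from one pass to the next.

**LEMMA 11.** *If $\operatorname{err}_N(\pi^*)\le2\delta$, the pass either ends with optimal potentials or lowers $\Phi$ by at least $t/2$.*

*Proof.* Let $\varepsilon'$ be the error in $G$ after the pass. The error of $\bar\pi$ in $N$ never increases during step 2.

*Case (i): some $\eta_r\le4\Lambda\delta$.* At the end of step 2, Lemma 7 gives $\|\bar\pi-\pi^*\|\le5n\Lambda\delta$. So $\varepsilon'\le5n\delta/\Lambda$. If $\delta=0$, the potentials are optimal. Otherwise
$$3n\varepsilon'\le\delta/(3n),$$
which is less than $\delta$ and at most $\varepsilon$. By (2), $E(3n\varepsilon')$ contains only arcs of $B$ with true slack less than $\delta$. The degree of $v$ in the definition of $\Phi$ is therefore multiplied by at most $1-f_v(\delta)$. By (3), $\Phi$ falls by at least $t/2$.

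*Case (ii): every $\eta_r>4\Lambda\delta$.* Since $\operatorname{err}_N(\pi^*)\le2\delta$, every refinement in step 2 has the first outcome of Lemma 8. Initially $\operatorname{err}_N(\pi)\le n\varepsilon+2\delta$. So $\Lambda\eta_1\le n\varepsilon+2\delta$, and as $2\delta<\eta_1$, it follows that $5n\eta_1\le\varepsilon$.

Fix $r\le t$. Let $\gamma$ be the largest true slack of a critical arc in $E(5n\eta_r)$. We claim that
$$5n\eta_{r+1}<\gamma. \tag{4}$$

After (a), Lemma 7 gives $\|\bar\pi-\pi^*\|\le2n\eta_r$. So an arc deleted in (b) has true slack greater than $n\eta_r$. The same is true of arcs deleted earlier, since the $\eta$'s do not increase. Thus after (b),
$$E(\eta_r)\subseteq Y\qquad\text{and}\qquad T\subseteq E(5n\eta_r),$$
and $T$ is a spanning tree.

Suppose $\gamma\le\eta_r$. By the choice of $\gamma$, the minimum spanning tree of $E(5n\eta_r)$ is that of $E(\gamma)$, and so lies in $Y$. It is then the minimum spanning tree of $Y\cap E(5n\eta_r)$, which is $T$. So $T\subseteq E(\gamma)$, and the potentials tight on $T$ are within $n\gamma$ of $\pi^*$. After (c), therefore,
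$$\operatorname{err}_N(\bar\pi)\le n\gamma+2\delta.$$
If $\gamma>\eta_r$, this inequality holds trivially. In either event $\Lambda\eta_{r+1}\le n\gamma+2\delta$. Since $2\delta<\eta_{r+1}$, we get $0<\eta_{r+1}\le2n\gamma/\Lambda$, which proves (4).

By (4), at least $t$ critical arcs have true slack greater than $5n\eta_{t+1}$ and at most $5n\eta_1\le\varepsilon$. At the end of step 2 we have $\|\bar\pi-\pi^*\|\le2n\eta_{t+1}$, so $\varepsilon'\le2n\eta_{t+1}/\Lambda^2$. None of those $t$ arcs lies in $E(3n\varepsilon')$, and $\Phi$ falls by at least $t$. ∎

**THEOREM 2.** *An integral problem with arbitrary real costs can be solved, with optimal potentials, in $n^{8/3+o(1)}$ expected operations.*

*Proof.* By Lemma 10, the expected initial value of $\Phi$ is $O(n\log n)$. Given the ranks and all earlier passes, the hypothesis of Lemma 11 holds with probability at least $1/2$, by Lemma 9. The expected number of passes is therefore $O((n/t)\log n)=O(n^{2/3}\log n)$. Each has conditional expected cost $n^{2+o(1)}$. ∎

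**THEOREM 3.** *A transportation problem with $n$ rows and columns in all, and with arbitrary real costs, supplies and demands, can be solved exactly by a randomized method in*
$$n^{113/39+o(1)}=O(n^{2.9})$$
*expected arithmetic operations and comparisons.*

*Proof.* Take $A=n^{8/3+o(1)}$ and $k=\lceil n^{3/13}\rceil$ in Theorem 1. The first and third terms are both $n^{113/39+o(1)}$, and the second is $O(n^{32/13})$. ∎

## 4. REMARKS

Theorem 3 extends to every uncapacitated minimum cost flow problem on $n$ nodes that has an optimal solution. Make a row and a column for each node, and join them at cost zero. Add $\sum|\beta_v|$ to every supply and every demand, and give the missing arcs a prohibitive cost. A capacitated arc can be replaced in the usual way by one extra node. So a network with $n$ nodes, any number of uncapacitated arcs and $r$ capacitated arcs takes $O((n+r)^{2.9})$ expected operations.

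The result has its limits. It improves on (A) only for dense networks. The method is randomized, it is not a simplex method, and its reliance on (B) makes it impractical as it stands.

There is no reason to believe that the exponent is the right one. Theorem 1 treats the subroutine as a black box, so a faster one improves the whole. For instance, $A=n^{2+o(1)}$ would give $n^{31/11+o(1)}$.

We have also used only the smallest obstructions to compatibility, those made of two arcs. For generic costs, a dual feasible tree is determined by its signature (Balinski [1985], Balinski and Russakoff [1984]), and that fact draws on cycles of every length. Whether the longer cycles can be exploited efficiently, to bring the transportation problem down to $n^{2+o(1)}$ operations, is left open.

## REFERENCES

ALMAN, J., AND V. VASSILEVSKA WILLIAMS. 2026. Truly Subquadratic 3SUM and Truly Subcubic APSP via Triangles in Sparse Lopsided Graphs. arXiv:2610.06783.

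BALINSKI, M. L. 1985. Signature Methods for the Assignment Problem. *Opns. Res.* **33**, 527–536.

BALINSKI, M. L., AND A. RUSSAKOFF. 1984. Faces of Dual Transportation Polyhedra. *Math. Program. Stud.* **22**, 1–8.

VAN DEN BRAND, J., L. CHEN, R. KYNG, Y. P. LIU, R. PENG, M. PROBST GUTENBERG, S. SACHDEVA AND A. SIDFORD. 2023. A Deterministic Almost-Linear Time Algorithm for Minimum-Cost Flow. *Proc. 64th IEEE Symp. Foundations of Computer Science.*

CHEN, L., R. KYNG, Y. P. LIU, R. PENG, M. PROBST GUTENBERG AND S. SACHDEVA. 2022. Maximum Flow and Minimum-Cost Flow in Almost-Linear Time. *Proc. 63rd IEEE Symp. Foundations of Computer Science.*

CLARKSON, K. L. 1995. Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small. *J. Assoc. Comput. Mach.* **42**, 488–499.

DADUSH, D., J. B. ORLIN, A. SIDFORD AND L. A. VÉGH. 2026. From Incremental Transitive Cover to Strongly Polynomial Maximum Flow. *Proc. ACM-SIAM Symp. Discrete Algorithms.*

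EDMONDS, J., AND R. M. KARP. 1972. Theoretical Improvements in Algorithmic Efficiency for Network Flow Problems. *J. Assoc. Comput. Mach.* **19**, 248–264.

FINEMAN, J. T. 2024. Single-Source Shortest Paths with Negative Real Weights in $\tilde O(mn^{8/9})$ Time. *Proc. 56th ACM Symp. Theory of Computing.*

GOLDBERG, A. V., AND R. E. TARJAN. 1990. Finding Minimum-Cost Circulations by Successive Approximation. *Math. Opns. Res.* **15**, 430–466.

HOLM, J., K. DE LICHTENBERG AND M. THORUP. 2001. Poly-logarithmic Deterministic Fully-Dynamic Algorithms for Connectivity, Minimum Spanning Tree, 2-Edge, and Biconnectivity. *J. Assoc. Comput. Mach.* **48**, 723–760.

KARGER, D. R., P. N. KLEIN AND R. E. TARJAN. 1995. A Randomized Linear-Time Algorithm to Find Minimum Spanning Trees. *J. Assoc. Comput. Mach.* **42**, 321–328.

KLEINSCHMIDT, P., AND H. SCHANNATH. 1995. A Strongly Polynomial Algorithm for the Transportation Problem. *Math. Program.* **68**, 1–13.

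KLEITMAN, D. J., AND K. J. WINSTON. 1982. On the Number of Graphs without 4-Cycles. *Discrete Math.* **41**, 167–172.

KŐVÁRI, T., V. T. SÓS AND P. TURÁN. 1954. On a Problem of K. Zarankiewicz. *Colloq. Math.* **3**, 50–57.

ORLIN, J. B. 1993. A Faster Strongly Polynomial Minimum Cost Flow Algorithm. *Opns. Res.* **41**, 338–350.

TARDOS, É. 1985. A Strongly Polynomial Minimum Cost Circulation Algorithm. *Combinatorica* **5**, 247–255.

THORUP, M., AND U. ZWICK. 2005. Approximate Distance Oracles. *J. Assoc. Comput. Mach.* **52**, 1–24.
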